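\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Generic Matrix Rearrangement Inequalities]{Matrix Rearrangement Inequalities Hold for Most Matrices in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The norm of a word in two positive semidefinite matrices $A,B$ can exceed the norm of the ordered product $A^mB^n$ of the same factors. Alaifari, Cheng, Pierce and Steinerberger asked whether, for any given word, the ordered product is at least as large for \emph{most} pairs of $N\times N$ matrices. We prove that this is so for large $N$: the exceptions make up an exponentially small fraction of the volume of $\{0\le A,B\le \Id\}$. The same is true for any number of matrices, provided some letter occurs in two separate places in the word. The reason is an exact inequality: every word in any number of freely independent positive operators is dominated by the ordered product, in the operator norm and in all even Schatten norms. For two matrices with arbitrary spectra and randomly oriented eigenbases we also obtain results in every dimension. The rearrangement inequality holds in expectation for the trace and for the squared Frobenius norm, and up to an absolute constant for the operator norm.
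\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.}
A product of positive matrices depends on the order of its factors, and one would like to know which order makes it largest. The natural guess is that equal factors should stand next to each other. For symmetric positive semidefinite $N\times N$ matrices $A,B$ and the operator norm, this is the rearrangement inequality
\begin{equation}\label{two}
\|A^{m_1}B^{n_1}\cdots A^{m_s}B^{n_s}\|\le\|A^mB^n\|,\qquad m=\sum_j m_j,\quad n=\sum_j n_j .
\end{equation}
The guess is wrong, already for the word $AABABB$ and $N=3$ \cite{drury}. Alaifari, Cheng, Pierce \& Steinerberger \cite{acps} asked whether such failures are exceptional: given any word, does (\ref{two}) hold for most pairs $(A,B)$? They also asked for simple conditions, other than commutativity, under which these inequalities hold.

We answer the first question affirmatively in high dimensions, and we do so through an answer to the second in the setting of operators. The condition is \emph{free independence}, which describes the relative position of large matrices with unrelated eigenbases. It implies the rearrangement inequality for all words and for any number of letters. For general matrices, three letters already cause trouble in the plane: if $A,B,C$ project onto the two axes and the diagonal, then $ABCC=0$ while $CACB\neq0$.

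\subsection{Known results.} The closest earlier results restrict the word, the dimension or the distance to the identity.

\begin{itemize}
\item \textbf{Special words} (Drury \cite{drury}, 2009). The words for which (\ref{two}) holds for all pairs in all dimensions are classified. The counterexamples for the other words are $3\times3$ matrices.

\item \textbf{Special matrices} (Alaifari, Cheng, Pierce \& Steinerberger \cite{acps}, 2020). Inequality (\ref{two}) holds for all words if $N=2$. For any given word it also holds for the pair $\Id+\ep A$, $\Id+\ep B$ if $AB-BA$ is invertible and $\ep>0$ is sufficiently small.

\item \textbf{The trace inequality} (Ando, Hiai \& Okubo \cite{aho}, 2000). The bound
\begin{equation}\label{aho}
|\tr(A^{m_1}B^{n_1}\cdots A^{m_s}B^{n_s})|\le\tr(A^mB^n)
\end{equation}
holds for $N=2$ and for certain exponents. Carlen \& Lieb \cite{cl2} proved further cases under a positivity assumption. It is false in general (Plevnik \cite{plevnik}), even after averaging over all words with given $m,n$ (Cha \& Lee \cite{cha}). The trace of a word can also be negative (Johnson \& Hillar \cite{jh}).
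\end{itemize}

The questions in \cite{acps} were prompted by a conjecture of Recht \& R\'e \cite{recht} that compares products of matrices sampled with and without replacement; it has since been disproved \cite{desa,lai}. We know of no earlier result that gives (\ref{two}) for an arbitrary word on a set of nearly full measure when $N\ge3$.

\subsection{Statement of results.}
A \emph{word} in $d\ge2$ letters is an expression
$$W(A)=A_{i_1}^{p_1}A_{i_2}^{p_2}\cdots A_{i_s}^{p_s},\qquad A=(A_1,\dots,A_d),$$
with real exponents $p_j>0$, in which neighboring indices differ and every letter occurs. We call it \emph{disordered} if $s>d$, that is, if some letter occurs in two separate places. Writing $m_i$ for the sum of the exponents of the $i$-th letter, its rearrangement is
$$W^\sharp(A)=A_1^{m_1}A_2^{m_2}\cdots A_d^{m_d}.$$

Let $\tau$ be a faithful normal tracial state on a von Neumann algebra, and put $\|x\|_{2r}=\tau((x^*x)^r)^{1/2r}$, so that $\|x\|_{2r}\to\|x\|$ as $r\to\infty$. Unital $*$-subalgebras are \emph{free} if $\tau(x_1\cdots x_r)=0$ whenever each $x_j$ lies in one of them, has trace zero, and neighboring factors come from different subalgebras. Operators are free if the algebras they generate are; see \cite{ns}.

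\begin{theorem}[Rearrangement Inequality for Free Operators]\label{thm1}
Let $a=(a_1,\dots,a_d)$ be free, bounded, positive operators and let $W$ be any word. Then
$$\|W(a)\|\le\|a_1^{m_1}\cdots a_d^{m_d}\|.$$
Moreover, $\|W(a)\|_{2r}\le\|W^\sharp(a)\|_{2r}$ for all integers $r\ge1$, and $0\le\tau(W(a))\le\tau(W^\sharp(a))$.
\end{theorem}

We say that $A_1,\dots,A_d$ are \emph{randomly oriented} if $A_i=U_iD_iU_i^T$, where the $D_i$ are deterministic nonnegative diagonal $N\times N$ matrices and the $U_i$ are independent and Haar distributed on the orthogonal group. The inequalities are homogeneous in each letter, so we may normalize the spectra to lie in $[0,1]$.

\begin{theorem}[Generic Rearrangement in High Dimensions]\label{thm2}
Fix a word $W$. For each $N$, let $A_1,\dots,A_d$ be randomly oriented $N\times N$ matrices with spectra in $[0,1]$.
\begin{enumerate}
\item[(i)] For every $\ep>0$ there are $c>0$ and $N_0$, depending only on $W$ and $\ep$, such that for $N\ge N_0$
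$$\PP\left(\|W(A)\|\le\|W^\sharp(A)\|+\ep\right)\ge1-e^{-cN}.$$
\item[(ii)] Let $W$ be disordered. Suppose that, for each $i$, no weak limit point of the eigenvalue distributions of $A_i$ as $N\to\infty$ has an atom in $(0,1]$ or equals $\delta_0$. Then there is $c>0$ such that for all large $N$
$$\PP\left(\|W(A)\|\le(1-c)\|W^\sharp(A)\|\right)\ge1-e^{-cN}.$$
\end{enumerate}
\end{theorem}

Part (ii) allows outlying eigenvalues, which may well determine the norms. A strict inequality requires some assumption on the spectra: if $A,B$ are projections of rank larger than $N/2$, then every word has norm 1. For the Lebesgue measure we obtain the following answer to the question in \cite{acps}.

\begin{corollary}
Let $K_N$ be the convex body of symmetric $N\times N$ matrices with $0\le A\le\Id$. For every disordered word $W$ there is $c>0$ such that, for all large $N$,
$$\operatorname{vol}\left\{A\in K_N^d:\ \|W(A)\|>\|W^\sharp(A)\|\right\}\le e^{-cN}\operatorname{vol}(K_N^d).$$
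\end{corollary}

For $d=2$ this covers every word, since $\|B^nA^m\|=\|A^mB^n\|$. Our third result concerns two letters and involves no limit: it is uniform in the dimension, the spectra and the word. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{theorem}[Rearrangement on Average, arbitrary dimension]\label{thm3}
Let $A,B$ be randomly oriented positive semidefinite matrices of any size, and let $W$ be any word in two letters with total exponents $m,n$. Then
\begin{align}
\E\,|\tr W(A,B)|&\le\E\tr(A^mB^n),\label{av1}\\
\E\,\|W(A,B)\|_F^2&\le\E\,\|A^mB^n\|_F^2,\label{av2}\\
\E\,\|W(A,B)\|&\le C\,\E\,\|A^mB^n\|,\label{av3}
\end{align}
where $C$ is an absolute constant.
\end{theorem}

Thus the Ando--Hiai--Okubo inequality (\ref{aho}) is always true on average over the orientation.

It was also asked in \cite{acps} what happens in a fixed dimension as the word grows. This is elementary. Normalize $\|A\|=\|B\|=1$ and let $u,v$ be the leading unit eigenvectors. Almost every pair satisfies $\|AB\|<1$ and $\|A^mB^n\|\ge|\langle u,v\rangle|>0$ when $N\ge2$, and a word that contains the string $AB$ in $t$ places has norm at most $\|AB\|^t$. So almost every pair satisfies (\ref{two}) for all words with integer exponents and sufficiently many alternations. Length alone does not help, however. As $m\to\infty$,
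$$\|A^mBAB^m\|\to|\langle u,BAv\rangle|\qquad\mbox{and}\qquad\|A^{m+1}B^{m+1}\|\to|\langle u,v\rangle|,$$
and these limits equal $1/16$ and $0$ for
$$A=\frac14\begin{pmatrix}4&0&0\\0&2&1\\0&1&2\end{pmatrix},\qquad B=\frac14\begin{pmatrix}2&0&1\\0&4&0\\1&0&2\end{pmatrix}.$$
Every pair near this one therefore violates (\ref{two}) for the words $A^mBAB^m$ with $m$ large. In particular, (\ref{av3}) is false without the expectations, whatever the constant.

We do not know whether (\ref{av3}) holds with $C=1$, or whether Theorem \ref{thm3} extends to more than two letters.

\section{Proof of Theorem \ref{thm1}}
The proof has three steps. We first show that inserting a nonnegative function of one letter into any word produces a nonnegative trace. Consequently, deleting a spectral projection from a word can only increase its trace. Next, a layer cake decomposition turns deletion into a rule for merging two occurrences of a letter. (Layer cake decompositions were used for other matrix rearrangement inequalities by Carlen \& Lieb \cite{cl1}.) Finally, once every letter occurs only once, the order is irrelevant, by the following standard fact \cite[Lecture 14]{ns}.

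\begin{enumerate}
\item[(F)] If $y_1,\dots,y_d$ lie in free $*$-subalgebras and $y=y_1\cdots y_d$, then the distribution of $y^*y$ is the free multiplicative convolution of the distributions of the $y_i^*y_i$. This operation is commutative and associative. Hence $\|y\|_{2r}$ and $\|y\|$ depend only on the distributions of the $y_i^*y_i$, and not on the order of the factors.
\end{enumerate}

Approximating each $a_i$ in norm by step functions of $a_i$ and rescaling, we may assume that each $a_i$ has finite spectrum in $[0,1]$. Let $\mathcal I_i$ be the cone of nonnegative nondecreasing functions of $a_i$. Let $\mathcal P$ be the set of finite sums of products of elements of $\mathcal I_1\cup\dots\cup\mathcal I_d$. This is a convex cone that contains $1$ and all words, and it is closed under products and adjoints.

\subsection{Two Lemmata}
The first lemma uses a basis in which all elements of $\mathcal I_i$ act by nonnegative matrices. Bases of this kind were used by Soules \cite{soules} for the inverse eigenvalue problem. Related expansions of mixed moments of free variables, in terms of Boolean cumulants, appear in \cite{fmns,ls}.

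\begin{lemma}\label{pos}
If $w\in\mathcal P$ and $y$ is any nonnegative function of one of the $a_i$, then $\tau(wy)\ge0$.
\end{lemma}

\begin{proof}
Consider one letter $a_j$ with $n$ distinct eigenvalues. Let $e_1<e_2<\dots<e_n=1$, where $e_k$ is the spectral projection for the $k$ largest of them. These projections generate the cone $\mathcal I_j$. Let $\mathcal H_j$ be the set of the elements
$$h_k=\frac{e_k}{\tau(e_k)}-\frac{e_{k+1}}{\tau(e_{k+1})},\qquad1\le k<n.$$
They have trace zero and satisfy
$$e_l=\tau(e_l)\Big(1+\sum_{k\ge l}h_k\Big),\qquad
e_lh_k=\begin{cases}h_k&\mbox{if }l>k,\\ \left(\tau(e_k)^{-1}-\tau(e_{k+1})^{-1}\right)e_l&\mbox{if }l\le k.\end{cases}$$
Therefore, for $x\in\mathcal I_j$ and $h\in\mathcal H_j$,
\begin{equation}\label{cone}
x\mbox{ and }xh\mbox{ are nonnegative linear combinations of }\{1\}\cup\mathcal H_j.
\end{equation}

Now let $y$ be a nonnegative function of $a_i$. Let $\mathcal K$ be the convex cone generated by all products
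$$g_1g_2\cdots g_r\,\phi,\qquad r\ge0,\quad g_t\in\mathcal H_{j_t},$$
where $\phi$ is a nonnegative function of $a_i$ and neighboring indices in the list $j_1,\dots,j_r,i$ differ. We claim that $x\mathcal K\subset\mathcal K$ for every $j$ and $x\in\mathcal I_j$. If $r=0$ and $j=i$, then $x\phi$ is again a nonnegative function of $a_i$. If $r\ge1$ and $j=j_1$, we expand $xg_1$ by (\ref{cone}). In all other cases we expand $x$ by (\ref{cone}). Each resulting term has the required form, which proves the claim.

Since $y\in\mathcal K$, it follows that $wy\in\mathcal K$. A generator with $r=0$ has trace $\tau(\phi)\ge0$. A generator with $r\ge1$ has trace zero by freeness, as one sees by writing $\phi=\tau(\phi)+(\phi-\tau(\phi))$.
\end{proof}

In particular, $\tau\ge0$ on $\mathcal P$. For $v,w\in\mathcal P$ we write
$$v\preceq w\qquad\mbox{if}\qquad\tau(vu)\le\tau(wu)\quad\mbox{for all }u\in\mathcal P.$$
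This relation is transitive and respects nonnegative combinations. It also respects adjoints, because $\tau(v^*u)=\overline{\tau(vu^*)}=\tau(vu^*)$. Using the cyclicity of the trace to replace the $2r$ factors of $\tau((v^*v)^r)$ one at a time, we see that
\begin{equation}\label{order}
v\preceq w\quad\Longrightarrow\quad\tau(v)\le\tau(w),\quad\|v\|_{2r}\le\|w\|_{2r}\quad\mbox{and}\quad\|v\|\le\|w\|.
\end{equation}

\begin{lemma}\label{merge}
Let $X,Y,Z\in\mathcal P$ and $p,q>0$. Then, for every $i$,
$$Xa_i^pYa_i^qZ\preceq\frac p{p+q}\,Xa_i^{p+q}YZ+\frac q{p+q}\,XYa_i^{p+q}Z.$$
\end{lemma}

\begin{proof}
Let $e(s)\in\mathcal I_i$ be the spectral projection of $a_i$ for $(s,\infty)$. Then $a_i^p=\int_0^1e(s)\,ps^{p-1}ds$, and so
$$Xa_i^pYa_i^qZ=\int_0^1\!\!\int_0^1Xe(s)Ye(t)Z\;ps^{p-1}\,qt^{q-1}\,ds\,dt.$$
For $u\in\mathcal P$, Lemma \ref{pos} gives $\tau\big(ZuXe(s)Y(1-e(t))\big)\ge0$. This says that
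$$Xe(s)Ye(t)Z\preceq Xe(s)YZ,$$
which we use in the region $t<s$. In the region $s<t$ we delete $e(s)$ in the same way. It remains to note that
$$\int_0^1\!\!\int_0^se(s)\,ps^{p-1}\,qt^{q-1}\,dt\,ds=\int_0^1e(s)\,ps^{p+q-1}ds=\frac p{p+q}\,a_i^{p+q},$$
and similarly for the other region.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm1}}
Lemma \ref{merge} bounds a disordered word by a convex combination of two words with fewer factors and the same total exponents. Iterating, we obtain
$$W(a)\preceq\sum_{\sigma\in S_d}\theta_\sigma\,a_{\sigma(1)}^{m_{\sigma(1)}}\cdots a_{\sigma(d)}^{m_{\sigma(d)}},\qquad\theta_\sigma\ge0,\quad\sum_\sigma\theta_\sigma=1.$$
By (F), each product on the right has the same norms as $W^\sharp(a)$. By freeness, each has trace $\prod_i\tau(a_i^{m_i})$. The theorem follows from (\ref{order}), the triangle inequality and the nonnegativity of $\tau$ on $\mathcal P$. \qed

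\section{Proof of Theorem \ref{thm2}}
The \emph{free model} of randomly oriented matrices $A_1,\dots,A_d$ is the tuple $a=(a_1,\dots,a_d)$ of free operators in which $a_i$ has the eigenvalue distribution of $A_i$. It depends on $N$, which we suppress in the notation. We show that Theorem \ref{thm1} holds for the free model with a margin that does not shrink as $N$ grows (Lemma \ref{strict}), and that passing to the free model changes the norm of a word very little (Lemma \ref{compare}).

We need two standard estimates. First, if $x,y$ lie in free $*$-subalgebras, then
\begin{equation}\label{lower}
\|yx\|\ge\|y\|\,\|x\|_2.
\end{equation}
Indeed, $\|x\|_2^2\,\tau((yy^*)^{r+1})=\tau((yy^*)^r\,yxx^*y^*)\le\|yx\|^2\,\tau((yy^*)^r)$, and we iterate and take roots. Second, if a projection $q$ is free from $Z$ and $\tau(Z)=0$, then (compare \cite{popa})
\begin{equation}\label{pave}
\|qZq\|\le2\sqrt{\tau(q)}\,\|Z\|.
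\end{equation}
To see this, let the algebra generated by $q$ and $Z$ act on its $L^2$-space from the left. Let $S$ project onto the span of those alternating products of centered elements whose first factor comes from the $*$-algebra of $Z$. Freeness gives $(1-S)Z(1-S)=0$ and $SqS=\tau(q)S$. Thus $Z=SZ+(1-S)ZS$ and $\|qS\|\le\sqrt{\tau(q)}$, which imply (\ref{pave}).

\subsection{Two Lemmata}
The first lemma extracts a gain from the three lines theorem by keeping its Poisson kernel. This device was used for other operator inequalities in \cite{stein,sbt}.

\begin{lemma}\label{strict}
Under the assumptions of Theorem \ref{thm2}(ii), the free models satisfy
$$\liminf_{N\to\infty}\|W^\sharp(a)\|>0\qquad\mbox{and}\qquad\limsup_{N\to\infty}\frac{\|W(a)\|}{\|W^\sharp(a)\|}<1.$$
\end{lemma}

\begin{proof}
Replacing $a_i$ by $a_i^{m_i}$ preserves the assumptions, so we may take all $m_i=1$. It suffices to treat subsequences along which the distribution of each $a_i$ converges weakly. Put $L=\|a_1\cdots a_d\|\le1$. Since no limit is $\delta_0$,
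$$L\ge\|a_1\cdots a_d\|_2=\prod_i\|a_i\|_2\longrightarrow L_0>0.$$
This is the first claim. Replacing $a_i$ by $\max(a_i,1/N)$ changes both norms by $o(1)$, so we may assume that the $a_i$ are invertible.

If $W'$ arises from $W$ by merging one factor into another factor with the same letter, then Lemma \ref{merge} and Theorem \ref{thm1} give
$$\|W(a)\|\le\theta\|W'(a)\|+(1-\theta)L,$$
where $\theta>0$ depends only on the exponents. So it is enough to prove the second claim for $W'$. As $W$ is disordered, some letter $b\in\{a_1,\dots,a_d\}$ occurs on both sides of an occurrence of a different letter. We merge all occurrences of the latter into this one. We then merge the occurrences of $b$ to its left into one factor, those to its right into another, and every remaining letter into a single factor. This reduces the problem to
$$W(a)=P\,b^pXb^{1-p}R,\qquad0<p<1,$$
where each letter other than $b$ occurs exactly once in $PXR$ and the product $X$ is not empty. Since no limiting distribution is a point mass,
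$$\frac{\tau(X)}{\|X\|_2}=\prod_{a_i\ \mathrm{in}\ X}\frac{\tau(a_i)}{\|a_i\|_2}\longrightarrow\gamma<1.$$
Fix $\ep>0$ with $13\ep<(1-\gamma)L_0$.

The function $G(z)=Pb^zXb^{1-z}R$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1$. For real $t$ we have
$$G(it)=P\,(b^{it}\,Xb\,b^{-it})\,R,\qquad G(1+it)=P\,(b^{it}\,bX\,b^{-it})\,R.$$
The three factors are free and $b^{it}$ is unitary, so both operators have norm $L$ by (F). The Poisson formula for the strip gives
\begin{equation}\label{poisson}
W(a)=G(p)=\int_\R G(it)\beta_0(t)\,dt+\int_\R G(1+it)\beta_1(t)\,dt,
\end{equation}
where $\beta_0,\beta_1$ are continuous, strictly positive, depend only on $p$, and satisfy $\int(\beta_0+\beta_1)=1$. We will exhibit cancellation in the first integral.

For $h>0$ let $\kappa(t)=(1-\cos ht)/(\pi ht^2)$, a probability density whose Fourier transform vanishes outside $[-h,h]$. Put $Z=X-\tau(X)$, so that $\|Z\|\le2$, and $\widetilde Z=\int b^{it}Zb^{-it}\kappa(t)\,dt$. Then
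$$\int_\R G(it)\kappa(t)\,dt=\tau(X)\,PbR+P\widetilde ZbR.$$
Let $q_l$ be the spectral projection of $b$ for $(e^{-(l+1)h},e^{-lh}]$. By the choice of $\kappa$, we have $q_k\widetilde Zq_l=0$ if $|k-l|\ge2$. Thus $\widetilde Zb$ is block tridiagonal, and (\ref{pave}) yields
$$\|\widetilde Zb\|\le3\max_{|k-l|\le1}e^{-lh}\|q_kZq_l\|\le12\max_{l\ge0}\,e^{-lh}\sqrt{\tau(q_{l-1}+q_l+q_{l+1})}.$$
The limiting distribution of $b$ has no atoms in $(0,1]$. We can therefore fix $h$ so small that it gives mass less than $\ep^2$ to each of the finitely many intervals $[e^{-(l+2)h},e^{-(l-1)h}]$ with $l\ge0$ and $e^{-lh}>\ep$. Then $\|\widetilde Zb\|\le12\ep$ for large $N$. Moreover, (F) and (\ref{lower}) give $L=\|PbRX\|\ge\|PbR\|\,\|X\|_2$.

Choose a bounded, compactly supported probability density $\kappa'$ with $\int|\kappa-\kappa'|\le\ep$. For large $N$,
$$\Big\|\int_\R G(it)\kappa'(t)\,dt\Big\|\le\frac{\tau(X)}{\|X\|_2}\,L+13\ep.$$
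There is $\eta>0$, independent of $N$, with $\beta_0\ge\eta\kappa'$. Splitting $\eta\kappa'$ off from $\beta_0$ in (\ref{poisson}), we conclude that
\[\limsup_{N\to\infty}\frac{\|W(a)\|}L\le1-\eta+\eta\left(\gamma+\frac{13\ep}{L_0}\right)<1.\qedhere\]
\end{proof}

The second lemma rests on two results about random matrices. A family of matrices \emph{converges strongly} if the normalized trace and the norm of every $*$-polynomial in the family converge to those of the same polynomial in a limiting family, which lives in a $C^*$-algebra with a faithful trace.

\begin{enumerate}
\item[(S)] (Fan, Sun \& Wang \cite[Section 4.2]{fsw}; the complex case is due to Male \cite{male}.) If a deterministic family converges strongly, then almost surely so does the family enlarged by a normalized GOE matrix.
\item[(C)] (See \cite[Theorem 5.17]{meckes}.) If $f$ is 1-Lipschitz for the Frobenius metric on a product of special orthogonal groups of sizes at least $n\ge3$, then $\PP(|f-\E f|>t)\le2e^{-cnt^2}$ with an absolute constant $c>0$.
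\end{enumerate}

We may take $U_i\in SO(N)$ without changing the law of $A_i$. For unitary rotations, statements like the next lemma are known when there are no outlying eigenvalues \cite{cm} or finitely many \cite{bbc}. We need it for real matrices and uniformly over all spectra.

\begin{lemma}\label{compare}
For every word $W$ and $\ep>0$ there are $c>0$ and $N_0$ such that the following holds. If $N\ge N_0$ and $A_1,\dots,A_d$ are randomly oriented with spectra in $[0,1]$ and free model $a$, then
$$\PP\left(\big|\,\|W(A)\|-\|W(a)\|\,\big|>\ep\right)\le e^{-cN}.$$
\end{lemma}

\begin{proof}
The norm $\|W(A)\|$ is a Lipschitz function of $(U_1,\dots,U_d)$ with a constant depending only on $W$. By (C), it suffices to show that $\E\|W(A)\|-\|W(a)\|\to0$ for every sequence of spectra. Rounding the eigenvalues to a fine grid changes both norms by a uniformly small amount, so we may assume that all eigenvalues lie in a fixed finite set. Then $W(A)$ is a fixed polynomial in the spectral projections $Q_{i,\lambda}$ of the $A_i$. After passing to a subsequence, each $Q_{i,\lambda}$ is either always zero, in which case we discard it, or never zero, and $N^{-1}\rank Q_{i,\lambda}\to\alpha_{i,\lambda}$. We call the list of remaining pairs $(i,\lambda)$, together with the numbers $\alpha_{i,\lambda}$, the \emph{profile} of the sequence.

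\smallskip
\emph{Step 1. If all $\alpha_{i,\lambda}$ are positive, then the $Q_{i,\lambda}$ converge strongly, almost surely, to $d$ free partitions of unity with traces $\alpha_{i,\lambda}$.}

Split a GOE matrix of size $(d+1)N$ into $N\times N$ blocks indexed by $0,\dots,d$. The blocks $G_i$ in the positions $(0,i)$, $i\ge1$, have independent, identically distributed Gaussian entries. Subdivide the $i$-th group of coordinates into sets of sizes $\rank Q_{i,\lambda}$. All parts have positive limiting proportions, so the corresponding coordinate projections converge strongly and (S) applies.

Let $\Pi$ run through the proper partial sums of the projections in the $i$-th group. The ranges of the matrices $G_i\Pi$ form a uniformly distributed flag, independently for different $i$. We may thus realize the partial sums of the $Q_{i,\lambda}$ as the range projections of the matrices $G_i\Pi G_i^T$. Placed in the corner $(0,0)$, these matrices are polynomials in the GOE matrix and the coordinate projections. Their nonzero eigenvalues almost surely stay away from zero, because $\lim N^{-1}\rank\Pi<1$ \cite{silverstein}. Hence their range projections are eventually given by a fixed continuous function of them, and they converge strongly. The limit is free by the asymptotic freeness of independent Haar orthogonal conjugates \cite{cs}.

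\smallskip
\emph{Step 2. In general, $\|W(A)\|$ converges almost surely to a number that depends only on the profile.}

Let $g_1,\dots,g_t$ be the projections $Q_{i,\lambda}$ with $\alpha_{i,\lambda}=0$. For each $i$, add those that belong to $A_i$ to one fixed $Q_{i,\lambda}$ with $\alpha_{i,\lambda}>0$, and let $q_j$ denote the enlarged projection that contains $g_j$. By Step 1, the resulting coarser partitions converge strongly. Let $(\mathcal B,\tau)$ be the $C^*$-algebra generated by their limits, with the states $\varphi_j(T)=\tau(q_jT)/\tau(q_j)$.

For every monomial $T$ in the coarser partitions, almost surely
\begin{equation}\label{small}
\|g_jTg_l-\delta_{jl}\varphi_j(T)g_j\|\longrightarrow0.
\end{equation}
Indeed, given the coarser partitions, the $g_j$ arise from fixed subprojections of the $q_j$ by Haar rotations $V_j$ of the range of $q_j$. Here $V_j=V_l$ if $g_j$ and $g_l$ belong to the same letter, and rotations for different letters are independent. For unit vectors $x,y$ in the fixed subspaces, $\langle V_jx,TV_ly\rangle$ has mean $\delta_{jl}\langle x,y\rangle\tr(q_jT)/\tr q_j$. By (C), it deviates from this mean by more than $\delta$ with probability at most $2e^{-c\delta^2N}$. The subspaces have dimension $o(N)$, so their unit spheres have $1/4$-nets of size $e^{o(N)}$. A union bound and the Borel--Cantelli lemma give (\ref{small}).

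Fix an outcome for which all these limits hold. We work in the $C^*$-algebra of bounded sequences of matrices modulo null sequences, where the norm is the limit superior of the norms. It contains an isometric copy of $\mathcal B$ and nonzero projections $g_j$ with
$$g_jTg_l=\delta_{jl}\varphi_j(T)g_j\qquad\mbox{for all }T\in\mathcal B.$$
Let $J_j$ be the closed span of $\mathcal Bg_j\mathcal B$, and let $(H_j,\pi_j,\xi_j)$ be the GNS representation of $\varphi_j$. If $\varphi_j(T^*T)=0$, then $Tg_j=0$. If $T_1,T_2,\dots$ are orthonormal for $\varphi_j$, then the elements $T_kg_jT_l^*$ are nonzero matrix units. This identifies $J_j$ with the compact operators on $H_j$. Left multiplication by $T\in\mathcal B$ becomes $\pi_j(T)$, and left multiplication by $g_l$ becomes $\delta_{jl}$ times the projection onto $\xi_j$; we denote the latter operator by $\pi_j(g_l)$.

The direct sum $J=J_1\oplus\dots\oplus J_t$ is an ideal in the $C^*$-algebra $\mathcal B+J$. The quotient map and the representations $\pi_j$ have no common kernel, so together they determine the norm. Also $\mathcal B\cap J=0$, since the limiting normalized trace vanishes on $J$ and is faithful on $\mathcal B$. Consequently
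$$\|T+y\|=\max\big\{\|T\|,\ \|\pi_1(T+y)\|,\ \dots,\ \|\pi_t(T+y)\|\big\}\qquad\mbox{for }T\in\mathcal B,\ y\in J.$$
This expresses $\limsup\|W(A)\|$ in terms of the profile. The same formula holds along every subsequence, so the limit exists.

\smallskip
\emph{Step 3. The norms $\|W(a)\|$ converge to the same number.}

Fix $N$ and repeat every eigenvalue $M$ times. By Step 1, the expected norm of $W$ in the resulting randomly oriented matrices of size $NM$ tends to $\|W(a)\|$ as $M\to\infty$. Choose an increasing sequence $M=M(N)$ for which the error is at most $1/N$. The new sequence of matrices has the same profile as the original one. By Step 2 and bounded convergence, the expected norms for the two sequences have the same limit.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm2}}
Apply Lemma \ref{compare} to $W$ and to $W^\sharp$, with $\ep/2$ in place of $\ep$. Outside an event of exponentially small probability, Theorem \ref{thm1} gives
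$$\|W(A)\|\le\|W(a)\|+\ep/2\le\|W^\sharp(a)\|+\ep/2\le\|W^\sharp(A)\|+\ep.$$
This is (i). In the setting of (ii), Lemma \ref{strict} provides $\delta>0$ such that $\|W(a)\|\le\|W^\sharp(a)\|-2\delta$ for all large $N$. The same argument with $\ep=\delta$ gives
$$\|W(A)\|\le\|W^\sharp(A)\|-\delta\le(1-\delta)\|W^\sharp(A)\|,$$
since $\|W^\sharp(A)\|\le1$. \qed

\subsection{Proof of the Corollary}
A uniformly distributed element of $K_N$ has the law of $UDU^T$, where $U$ is Haar distributed and independent of $D$, and the diagonal of $D$ has density $\Delta(\lambda)/Z_N$ on $[0,1]^N$ with $\Delta(\lambda)=\prod_{j<l}|\lambda_j-\lambda_l|$. On the box where $(j-1)/N\le\lambda_j\le(j-\frac12)/N$ we have $|\lambda_j-\lambda_l|\ge|j-l|/2N$. Hence $Z_N\ge e^{-C_0N^2}$ for some constant $C_0$, and the set
$$\Lambda_N=\{\lambda\in[0,1]^N:\ \Delta(\lambda)\ge e^{-(C_0+1)N^2}\}$$
has probability at least $1-e^{-N^2}$.

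If $k$ of the $\lambda_j$ lie in an interval of length $h$, then $\Delta(\lambda)\le h^{k(k-1)/2}$. So weak limits of spectra from $\Lambda_N$ have no atoms. For each $N$, choose $d$ spectra from $\Lambda_N$ for which the conditional probability of $\|W(A)\|>\|W^\sharp(A)\|$ is at least half of its supremum over $\Lambda_N^d$. Theorem \ref{thm2}(ii), applied to this sequence, shows that the supremum is exponentially small. \qed

\section{Proof of Theorem \ref{thm3}}
We again decompose $A$ and $B$ into spectral projections. Lemma \ref{pos} is not available in finite dimensions. Its role is played by the observation that a spectral subspace is still uniformly distributed inside a larger one when that subspace and all those above it are known.

We may assume that $\|A\|=\|B\|=1$ and that the diagonal matrices $D_i$ are in decreasing order. Let $E_k$ and $F_k$ project onto the spans of the first $k$ columns of $U_1$ and $U_2$, respectively. They form two independent, uniformly distributed flags.

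\subsection{A Lemma}
Call a function of a matrix \emph{monotone} if it is a continuous function of the ordered singular values that is nondecreasing in each of them. Multiplying a matrix on either side by a contraction cannot increase such a function.

\begin{lemma}\label{flags}
Let $X$ be any fixed product of projections from the two flags. For all $k,l$ and every monotone $\Phi$,
$$\E\,\Phi(E_kXF_l)\le\E\,\Phi(E_kF_l).$$
\end{lemma}

\begin{proof}
We use induction on the number of factors of $X$, simultaneously for all $k$, $l$ and $\Phi$. If $X$ has no factor from the first flag, then $E_kXF_l=E_kF_lX$ and the claim is clear. Otherwise let $E_j$ be the smallest such factor and write $X=X''E_jX'$.

If $j\le k$, then the induction hypothesis and $E_j=E_jE_k$ give
$$\E\,\Phi(E_kXF_l)\le\E\,\Phi(E_jX'F_l)\le\E\,\Phi(E_jF_l)\le\E\,\Phi(E_kF_l).$$
If $j>k$, condition on $E_j,E_{j+1},\dots,E_N$ and on the second flag. Then $Y=E_jXF_l$ is fixed, while $E_k$ is a uniformly distributed subprojection of $E_j$ of rank $k$. The conditional expectation of $\Phi(E_kXF_l)=\Phi(E_kY)$ is therefore
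$$\Psi(Y)=\E_\Pi\,\Phi\big(\Pi\operatorname{diag}(s_1(Y),\dots,s_j(Y))\oplus0\big),$$
where $s_1\ge s_2\ge\cdots$ are the singular values and $\Pi$ is a uniformly distributed projection of rank $k$ in $\R^j$. The function $\Psi$ is monotone, since decreasing the $s_i$ amounts to multiplying by a contraction on the right. By the induction hypothesis,
$$\E\,\Phi(E_kXF_l)=\E\,\Psi(E_jXF_l)\le\E\,\Psi(E_jX'F_l)\le\E\,\Psi(E_jF_l)=\E\,\Phi(E_kF_l).$$
The last equality is the same conditioning, applied to $Y=E_jF_l$.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{thm3}}
Let $1=\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A$. Say that a random integer $k\in\{1,\dots,N\}$ has \emph{exponent} $p$ if $\PP(k\ge j)=\lambda_j^p$ for all $j$. Then the average of $E_k$ over $k$ is $A^p$, and the mean of $k$ is $\tr A^p$. The minimum of independent integers with exponents $p$ and $q$ has exponent $p+q$. The same applies to $B$. Choosing an independent rank for each factor of the word, we obtain
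$$W(A,B)=\E_\omega\,w_\omega,$$
where $\omega$ is the list of ranks and $w_\omega$ is the corresponding product of projections. The symbol $\E$ without a subscript continues to refer to the flags.

\smallskip
\emph{The trace and the Frobenius norm.} Fix $\omega$, and let $E_k$ and $F_l$ be the smallest factors of $w_\omega$ from the two flags. By cyclicity, $\tr w_\omega=\tr(E_kXF_l\cdot F_lYE_k)$ for some products $X,Y$. The Cauchy--Schwarz inequality and Lemma \ref{flags} give
$$\E\,|\tr w_\omega|\le\big(\E\|E_kXF_l\|_F^2\big)^{1/2}\big(\E\|E_kY^TF_l\|_F^2\big)^{1/2}\le\E\|E_kF_l\|_F^2=\frac{kl}N.$$
As functions of $\omega$, the ranks $k$ and $l$ are independent with means $\tr A^m$ and $\tr B^n$. Hence
$$\E\,|\tr W(A,B)|\le\frac{\tr A^m\tr B^n}N=\E\tr(A^mB^n).$$
This is (\ref{av1}). Applying it to the word $W^TW$ gives (\ref{av2}).

\smallskip
\emph{The operator norm.} We estimate a high power of the trace, as in the proof of the Cotlar--Stein lemma. Let $r$ be the smallest integer with
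$$r\ge\rho:=\max(\tr A^{2m},\tr B^{2n}).$$
Since $\rho\ge1$, we have $r\le2\rho$. The standard argument with $1/4$-nets gives $\PP(\|E_kF_l\|>2t)\le2\cdot9^{k+l}e^{-Nt^2/2}$. Integrating this and using Lemma \ref{flags}, we find that every product $T=E_kXF_l$ satisfies
\begin{equation}\label{piece}
\big(\E\|T\|^{2r}\big)^{1/2r}\le C_1\sqrt{\frac{k+l+r}N}\le C_1\sqrt{\frac{(k+r)(l+r)}{rN}}
\end{equation}
with an absolute constant $C_1$. Moreover, $\|T\|_F^2\le\min(k,l)\|T\|^2$ and $\min(k,l)(k+l+r)\le2(k+r)(l+r)$, so that
\begin{equation}\label{pieceF}
\big(\E\|T\|_F^{2r}\big)^{1/2r}\le\sqrt{2r}\cdot C_1\sqrt{\frac{(k+r)(l+r)}{rN}}.
\end{equation}

In each $w_\omega$, mark one smallest factor from each flag. Let $\Omega$ be the set of $\omega$ for which the marked $E$ stands to the left of the marked $F$, and write $W(A,B)=W_1+W_2$ with $W_1=\E_\omega(1_\Omega w_\omega)$. We estimate $W_1$; the same argument applies to $W_2^T$. With independent copies $\omega_1,\dots,\omega_{2r}$ and $w_j=w_{\omega_j}$,
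$$\|W_1\|^{2r}\le\tr\big((W_1^TW_1)^r\big)=\E_{\omega_1,\dots,\omega_{2r}}\Big[\prod_j1_\Omega(\omega_j)\cdot\tr(w_1^Tw_2w_3^Tw_4\cdots w_{2r-1}^Tw_{2r})\Big].$$
If all $\omega_j$ lie in $\Omega$, the marked factors in this trace appear in the order $FE,EF,FE,EF,\dots$. From each of the pairs $(w_1,w_2),(w_3,w_4),\dots$ we select the smaller marked $E$. From each of the pairs $(w_2,w_3),\dots,(w_{2r},w_1)$ we select the smaller marked $F$. The $2r$ selected projections alternate cyclically between the two flags; let $k_1,\dots,k_{2r}$ be their ranks.

Writing each selected projection as its own square and cutting there, we bring the trace into the form $\tr(T_1\cdots T_{2r})$. Up to transposition, each $T_j$ is a product as in (\ref{piece}) whose two ends have ranks $k_j$ and $k_{j+1}$, with indices modulo $2r$. We have
$$|\tr(T_1\cdots T_{2r})|\le\|T_1\|_F\|T_2\|_F\|T_3\|\cdots\|T_{2r}\|,$$
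so H\"older's inequality, (\ref{piece}) and (\ref{pieceF}) give
$$\E\,|\tr(T_1\cdots T_{2r})|\le2r\left(\frac{C_1^2}{rN}\right)^r\,\prod_{j=1}^{2r}(k_j+r).$$
The $k_j$ are minima over disjoint sets of independent ranks, and as such they are defined whether or not the $\omega_j$ lie in $\Omega$. Once we drop the indicator functions, they are independent, each with mean $\tr A^{2m}$ or $\tr B^{2n}$. These means are at most $r$, and therefore
$$\E\|W_1\|^{2r}\le2r\left(\frac{4C_1^2r}N\right)^r.$$
Taking roots and adding the same bound for $W_2$, we obtain $\E\|W(A,B)\|\le6C_1\sqrt{2\rho/N}$.

It remains to bound the ordered product from below. Let $v$ be the first column of $U_2$, so that $Bv=v$. Its coordinates $v_j$ in the eigenbasis of $A$ are those of a uniformly distributed unit vector, and $\E|v_j|\ge\sqrt{2/(\pi N)}$. By Jensen's inequality,
$$\E\|A^mB^n\|\ge\E\|A^mv\|\ge\Big(\sum_j\lambda_j^{2m}(\E|v_j|)^2\Big)^{1/2}\ge\sqrt{\frac{2\tr A^{2m}}{\pi N}}.$$
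Transposing gives the same bound with $\tr B^{2n}$. Thus $\E\|A^mB^n\|\ge\sqrt{2\rho/(\pi N)}$, and (\ref{av3}) follows with $C=6\sqrt\pi\,C_1$. \qed

\begin{thebibliography}{99}

\bibitem{acps} R. Alaifari, X. Cheng, L. B. Pierce and S. Steinerberger, On matrix rearrangement inequalities, Proc. Amer. Math. Soc. 148 (2020), 1835--1848.

\bibitem{aho} T. Ando, F. Hiai and K. Okubo, Trace inequalities for multiple products of two matrices, Math. Inequal. Appl. 3 (2000), 307--318.

\bibitem{bbc} S. Belinschi, H. Bercovici and M. Capitaine, On the outlying eigenvalues of a polynomial in large independent random matrices, Int. Math. Res. Not. (2021), 2588--2641.

\bibitem{cl1} E. A. Carlen and E. H. Lieb, Some matrix rearrangement inequalities, Ann. Mat. Pura Appl. 185 (2006), S315--S324.

\bibitem{cl2} E. A. Carlen and E. H. Lieb, A trace inequality of Ando, Hiai and Okubo and a monotonicity property of the Golden--Thompson inequality, J. Math. Phys. 63 (2022); arXiv:2203.06136.

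\bibitem{cha} H. Cha and J. Lee, One-parameter counterexamples to the refined Bessis--Moussa--Villani conjecture, preprint, 2026.

\bibitem{cm} B. Collins and C. Male, The strong asymptotic freeness of Haar and deterministic matrices, Ann. Sci. \'Ec. Norm. Sup\'er. 47 (2014), 147--163.

\bibitem{cs} B. Collins and P. \'Sniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Comm. Math. Phys. 264 (2006), 773--795.

\bibitem{desa} C. De Sa, Random reshuffling is not always better, Advances in Neural Information Processing Systems 33 (2020).

\bibitem{drury} S. W. Drury, Operator norms of words formed from positive-definite matrices, Electron. J. Linear Algebra 18 (2009), 13--20.

\bibitem{fsw} Z. Fan, Y. Sun and Z. Wang, Principal components in linear mixed models with general bulk, Ann. Statist. 49 (2021), 1489--1513; section numbering as in arXiv:1903.09592.

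\bibitem{fmns} M. F\'evrier, M. Mastnak, A. Nica and K. Szpojankowski, Using Boolean cumulants to study multiplication and anticommutators of free random variables, Trans. Amer. Math. Soc. 373 (2020); arXiv:1907.10842.

\bibitem{jh} C. R. Johnson and C. J. Hillar, Eigenvalues of words in two positive definite letters, SIAM J. Matrix Anal. Appl. 23 (2002), 916--928.

\bibitem{lai} Z. Lai and L.-H. Lim, Recht--R\'e noncommutative arithmetic-geometric mean conjecture is false, Proceedings of the 37th International Conference on Machine Learning (2020).

\bibitem{ls} F. Lehner and K. Szpojankowski, Boolean cumulants and subordination in free probability, Random Matrices Theory Appl. 10 (2021); arXiv:1907.11442.

\bibitem{male} C. Male, The norm of polynomials in large random and deterministic matrices, Probab. Theory Related Fields 154 (2012), 477--532.

\bibitem{meckes} E. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

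\bibitem{ns} A. Nica and R. Speicher, Lectures on the Combinatorics of Free Probability, Cambridge University Press, 2006.

\bibitem{plevnik} L. Plevnik, On a matrix trace inequality due to Ando, Hiai and Okubo, Indian J. Pure Appl. Math. 47 (2016), 491--500.

\bibitem{popa} S. Popa, A II$_1$ factor approach to the Kadison--Singer problem, Comm. Math. Phys. 332 (2014), 379--414.

\bibitem{recht} B. Recht and C. R\'e, Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences, arXiv:1202.4184.

\bibitem{silverstein} J. W. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix, Ann. Probab. 13 (1985), 1364--1368.

\bibitem{soules} G. W. Soules, Constructing symmetric nonnegative matrices, Linear and Multilinear Algebra 13 (1983), 241--251.

\bibitem{stein} S. Steinerberger, Refined Heinz--Kato--L\"owner inequalities, J. Spectr. Theory 9 (2019), 1--20.

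\bibitem{sbt} D. Sutter, M. Berta and M. Tomamichel, Multivariate trace inequalities, Comm. Math. Phys. 352 (2017), 37--58.

\end{thebibliography}

\end{document}
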